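# Second-order minimax estimation of infinitely many Poisson intensities

Claude

*Autonomous unpublished manuscript*

**Abstract:** An $l^2$ valued Poisson process, whose intensities have sum at most a known constant $L$, is observed on $[0,T]$. The minimax quadratic risk for the intensity vector is shown to be $L/T-(\kappa+o(1))\sqrt L\,T^{-3/2}$. The constant $\kappa$ is the value of a one-dimensional Gaussian variational problem, and $1.7\le\kappa<2$. A sharp expansion is also obtained uniformly in the number $d$ of components. Its second term has order $T^{-4/3}$ for fixed $d$, and order $T^{-3/2}$ once $d$ is at least of order $\sqrt T$. For $d\ge2$, no componentwise estimator, and hence no posterior mean under a product prior, lowers the classical maximum risk by more than $28\,T^{-2}$. For $d=\infty$, shrinkage by a function of the total count cannot attain $\kappa$. For comparison, exact second-order terms on norm balls are derived for a Hilbert valued Gaussian mean with known covariance, and for a Gaussian covariance operator with known eigenvectors. Both have order $n^{-2}$.

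**AMS subject classifications:** Primary 62C20; secondary 62C10, 62M20.

**Keywords and phrases:** Bayesian estimation, Dirichlet prior, Hilbert valued Gaussian random variable, Hilbert valued Poisson process, second-order efficiency.

## 1. Introduction

Many infinite-dimensional parameters can be estimated at the parametric rate when the error is measured in a Hilbert norm (see, for example, [3]). In this framework, Bosq and Ruiz-Medina [4] study the intensity of an $l^2$ valued Poisson process, and the mean and covariance operator of a Hilbert valued Gaussian variable. They give conditions under which componentwise conjugate Bayes estimators and classical estimators have the same first-order risk. How much can be gained on these estimators is then a second-order question.

For a bounded normal mean in finite dimension, that question was answered by Levit [13], Berkhin and Levit [1] and Bickel [2], in terms of a Dirichlet eigenvalue. The work closest to ours is that of Johnstone and MacGibbon [11]. They obtain such an expansion for a fixed number of Poisson means, under the normalized loss $\sum_j(\hat\lambda_j-\lambda_j)^2/\lambda_j$ of Clevenson and Zidek [5]. Under that loss the classical estimator has infinite risk in infinite dimension. For unweighted quadratic loss, Steinhaus [18] and Trybuła [19] solved the multinomial problem, in which the total mass is known, using a Dirichlet prior. We also refer to [9] for second-order results under smoothness constraints, and to [6, 8] for recent work on posterior contraction and empirical Bayes procedures in Poisson models.

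The present paper determines the second-order minimax risk in the Poisson model of [4]. Let $R_d(T)$ be the minimax risk for $d\le\infty$ intensities with sum at most $L$. Theorem 1 states that, as $T\to\infty$,

$$
R_d(T)=\frac LT-(1+o(1))\,\frac{\sqrt L}{T^{3/2}}\,K\!\left(\frac{\sqrt{LT}}d\right),\qquad\text{uniformly in }1\le d\le\infty, \tag{1}
$$

where $K$ is defined in (3) below. The case of fixed $d$ is within reach of the methods of [2, 13], and we claim no priority for it. To our knowledge, the result is new for growing or infinite $d$.

When $d$ is at least of order $\sqrt T$, the least favourable total intensities lie within a few standard errors of $L$. The smooth-prior approximation of [2, 11, 13] then fails. Moreover, the errors in estimating the total intensity and its distribution among the components both contribute to the constant. The estimators of [4] do not attain the order of the gain in (1) for $d\ge2$ (Proposition 1). Estimators of Clevenson–Zidek form do not attain its constant for $d=\infty$ (Proposition 3).

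Section 2 introduces the function $K$, and Section 3 contains the Poisson results. Sections 4 and 5 treat the two Gaussian models of [4] on norm balls, by more classical arguments. There, componentwise estimators already achieve the optimal order of gain. Section 6 contains some final comments.

## 2. Minimax gain and a Gaussian variational problem

All risks are mean squared errors in the Hilbert norm of the parameter space. The *gain* of an estimator on a parameter set is the maximum risk of the classical estimator on that set, minus its own maximum risk.

Let $Z\sim\mathcal N(0,1)$, with density $\varphi$. Let $U\ge0$ be independent of $Z$, with law $F$ and finite mean, and put $Y=U+Z$. Define

$$
I(F)=E[E(Z|Y)^2]=1-E[U-E(U|Y)]^2=\sup_\psi E[2Z\psi(Y)-\psi(Y)^2], \tag{2}
$$

where $\psi$ ranges over the bounded continuous functions. Thus $I(F)\in(0,1]$ is the Fisher information of the density of $Y$. For $c\ge0$, set

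$$
K_0(c)=\inf_F\{EU+cI(F)\},\qquad K(c)=\inf_F\big\{EU+cI(F)+2\sqrt{I(F)}\big\},\qquad \kappa=K(0). \tag{3}
$$

The function $K_0$ is a Lagrangian form of a moment-constrained normal mean problem, of the kind studied in [7]. The function $K$ is concave, nondecreasing and $1$-Lipschitz. Since $2\sqrt I=\inf_{s>0}(sI+1/s)$,

$$
K(c)=\inf_{s>0}\{K_0(c+s)+1/s\}. \tag{4}
$$

Two classical facts will be needed. The first is Stam's inequality [17]: a density on $\mathbb R$ with finite Fisher information $I$ and differential entropy $\mathcal H$ satisfies $Ie^{2\mathcal H}\ge2\pi e$.

The second is that, for every probability law $Q$ on $[0,\infty)$,

$$
\int x\,dQ+\sup_{\chi\in C_c^1(\mathbb R)}\int(2\chi'-\chi^2)\,dQ\ \ge\ \inf_\phi\int(x\phi^2+4\phi'^2)\,dx=4^{1/3}a_1. \tag{5}
$$

Here $\phi\in C_c^\infty(0,\infty)$ with $\int\phi^2=1$, and $-a_1=-2.338\ldots$ is the largest zero of the Airy function. Indeed, by Huber [10], the supremum is finite only if $Q$ has an absolutely continuous density on $\mathbb R$, and it then equals the Fisher information of that density. The square root of the density then belongs to $H_0^1(0,\infty)$. The right side of (5) is the lowest Dirichlet eigenvalue of $-4\,d^2/dx^2+x$ on the half-line.

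**Lemma 1.** *The following assertions hold:*

(i) *The infimum defining $\kappa$ is attained, and $1.7\le\kappa<2$.*

(ii) *$K(c)\sim K_0(c)\sim a_1(4c)^{1/3}$ as $c\to\infty$.*

**Proof.** (i) A minimizing sequence has bounded means, so it is tight. Both $EU$ and, by (2), $I(F)$ are weakly lower semicontinuous. Hence the infimum is attained.

Let $U=2$ with probability $\epsilon$, and $U=0$ otherwise. By dominated convergence,

$$
1-I(F)=4\epsilon(1-\epsilon)\int\frac{\varphi(y)\varphi(y-2)}{(1-\epsilon)\varphi(y)+\epsilon\varphi(y-2)}\,dy=4\epsilon+o(\epsilon).
$$

Therefore $EU+2\sqrt{I(F)}=2-2\epsilon+o(\epsilon)$, and $\kappa<2$.

For the lower bound we use an entropy comparison of the type found in [12]. Take $b=7/4$ and the density proportional to $\exp(-y_-^2/2-y_+/b)$. We have $EY_-^2\le1/2$ and $EY_+\le EU+(2\pi)^{-1/2}$. Since relative entropy is nonnegative, the entropy of $Y$ is at most

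$$
\log\big(\sqrt{\pi/2}+b\big)+\frac14+\frac{EU+(2\pi)^{-1/2}}b .
$$

Stam's inequality gives $2\sqrt{I(F)}\ge c_1e^{-EU/b}$, where

$$
c_1=\frac{2\sqrt{2\pi e}}{\sqrt{\pi/2}+b}\exp\Big(-\frac14-\frac1{b\sqrt{2\pi}}\Big)=1.706\ldots<b .
$$

Thus $EU+2\sqrt{I(F)}\ge EU+c_1(1-EU/b)\ge c_1$.

(ii) Put $w=c^{1/3}$, so that $K_0(c)/w=\inf_F\{E(U/w)+w^2I(F)\}$. If $U/w$ has density $\phi^2$, then $w^2I(F)\le4\int\phi'^2$, because convolution does not increase Fisher information. Hence $\limsup K_0(c)/w\le4^{1/3}a_1$.

Conversely, for near-minimizers the variables $U/w$ have bounded means. Along a subsequence, $U/w$ and $Y/w$ converge in distribution to a law $Q$ on $[0,\infty)$. Taking $\psi(y)=\chi(y/w)/w$ in (2), and integrating by parts,

$$
w^2I(F)\ge E\big[(2\chi'-\chi^2)(Y/w)\big]\longrightarrow\int(2\chi'-\chi^2)\,dQ .
$$

Now (5) gives $\liminf K_0(c)/w\ge4^{1/3}a_1$. Finally, $K_0(c)\le K(c)\le K_0(c)+2$. ∎

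## 3. Second-order estimation and prediction of the $l^2$ valued Poisson process

Let $(N_{t,j})_{t\ge0}$, $j\ge1$, be independent Poisson processes with intensities $\lambda_j$. For $1\le d\le\infty$, consider

$$
\Theta_d=\Big\{\lambda:\ \lambda_j\ge0,\ \sum_j\lambda_j\le L,\ \lambda_j=0\text{ for }j>d\Big\},\qquad R_d(T)=\inf_{\hat\lambda}\sup_{\lambda\in\Theta_d}E_\lambda\|\hat\lambda-\lambda\|^2 .
$$

The vector $X=(N_{T,j})_{j\ge1}$ is sufficient. By the Rao–Blackwell theorem, $R_d(T)$ is the same whether the estimators use $X$ or the whole path on $[0,T]$. We write

$$
m=LT,\qquad \mu=T\lambda,\qquad M=\sum_j\mu_j\le m,\qquad N=\sum_jX_j .
$$

The classical estimator $X$ of $\mu$ has risk $M$. The largest gain in the estimation of $\mu$ is therefore

$$
G_d(m)=m-T^2R_d(T).
$$

### 3.1. The real valued case

Let $M$ have a prior $\Pi$ on $[0,m]$, and let $N$, given $M$, be Poisson with mean $M$. Put $J(\Pi)=E[E(M-N|N)^2]$. Since $E(M-N)^2=EM$,

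$$
E[M-E(M|N)]^2=EM-J(\Pi). \tag{6}
$$

Suppose that $\Pi$ has a $C^1$ density $f$ vanishing at $0$ and $m$. The Poisson probabilities $p_M(k)$ satisfy $M\partial_Mp_M(k)=(k-M)p_M(k)$. Integration by parts gives $E(M-N|N)=E(1+Mf'(M)/f(M)\,|\,N)$, and hence

$$
J(\Pi)\le E\big[1+Mf'(M)/f(M)\big]^2. \tag{7}
$$

For $t>0$, define the nonnegative, nondecreasing function

$$
W_m(t)=\inf_\Pi\{m-EM+tJ(\Pi)\}.
$$

**Lemma 2.** *The following assertions hold:*

(i) *There is an estimator $\hat M_t=\hat M_t(N)\in[0,m]$ such that*

$$
m-M+t\big[M-E_M(\hat M_t-M)^2\big]\ge W_m(t),\qquad 0\le M\le m. \tag{8}
$$

(ii) *If $m\to\infty$ and $t\sqrt m\to s\in(0,\infty)$, then $W_m(t)/\sqrt m\to K_0(s)$.*

(iii) *If $t\le2$ and $t\sqrt m\to\infty$, then $W_m(t)/\sqrt m\sim a_1(4t\sqrt m)^{1/3}$.*

**Proof.** (i) Integrate the left side of (8) with respect to $\Pi$, for an arbitrary estimator in $[0,m]^{\mathbb N}$. The result is concave and continuous in the estimator, for the product topology. It is affine and weakly continuous in $\Pi$. Both sets are compact and convex, so maximum and minimum can be interchanged [16]. By (6), their common value is $W_m(t)$.

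(ii) Put $U=(m-M)/\sqrt m$, $\xi=(M-N)/\sqrt m$ and $Y_m=U+\xi=(m-N)/\sqrt m$. Then $E\xi^2\le1$, and for bounded continuous $\psi$,

$$
\frac{W_m(t)}{\sqrt m}=\inf_\Pi\Big\{EU+t\sqrt m\,\frac{J(\Pi)}m\Big\},\qquad \frac{J(\Pi)}m\ge E[2\xi\psi(Y_m)-\psi(Y_m)^2]. \tag{9}
$$

The choice $M=m$ shows that the infimum is at most $t\sqrt m$. Near-minimizers therefore have bounded $EU$. Along a subsequence, $U$ converges in distribution to some $F$, and by the central limit theorem $(U,\xi)$ converges to $F\otimes\mathcal N(0,1)$. The variables $\xi$ are uniformly integrable, so (2) and (9) give $\liminf J(\Pi)/m\ge I(F)$. Hence $\liminf W_m(t)/\sqrt m\ge K_0(s)$.

For the converse we use the local limit theorem:

$$
f_{m,u}(y):=\sqrt m\,p_{m-u\sqrt m}\big(\lfloor m-y\sqrt m\rfloor\big)\longrightarrow\varphi(y-u), \tag{10}
$$

locally uniformly in $(u,y)$. Fix $F$, and take $M=(m-\sqrt m\,U')_+$ with $U'\sim F$. By (6), for fixed large $R$ and $m>R^2$,

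$$
1-\frac{J(\Pi)}m\ge\int\min_{x\in\mathbb R}\int_{[0,R]}(x-u)^2f_{m,u}(y)\,F(du)\,dy .
$$

The minimum equals $h_2-h_1^2/h_0$, where $h_i=\int_{[0,R]}u^if_{m,u}(y)F(du)$. Apply Fatou's lemma, first as $m\to\infty$ and then as $R\to\infty$. By (2), this gives $\limsup J(\Pi)/m\le I(F)$. Since $U\le U'$, assertion (ii) follows.

(iii) Put $w=(t\sqrt m)^{1/3}$. Then $w\to\infty$, $w/\sqrt m\to0$, and

$$
\frac{W_m(t)}{w\sqrt m}=\inf_\Pi\Big\{E\frac Uw+\frac{w^2J(\Pi)}m\Big\}.
$$

Let $U/w$ have density $\phi^2$, with $\phi$ as in (5). For large $m$ this defines a prior on $(0,m)$, and (7) gives $w\sqrt{J(\Pi)/m}\le w/\sqrt m+2\|\phi'\|_2$. The upper limit is thus at most $4^{1/3}a_1$.

For near-minimizers, along a subsequence, $U/w$ and $Y_m/w$ converge in distribution to a law $Q$ on $[0,\infty)$, and $M/m\to1$ in probability. For $\chi\in C_c^1(\mathbb R)$, the Poisson identity $E[Nh(N)]=E[Mh(N+1)]$ gives

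$$
wE\Big[\xi\chi\Big(\frac{Y_m}w\Big)\Big]=E\Big[\frac Mm\,w\sqrt m\Big\{\chi\Big(\frac{Y_m}w\Big)-\chi\Big(\frac{Y_m}w-\frac1{w\sqrt m}\Big)\Big\}\Big]\longrightarrow\int\chi'\,dQ .
$$

Take $\psi(y)=\chi(y/w)/w$ in (9), and apply (5), to obtain the matching lower limit. ∎

### 3.2. Componentwise estimators

An estimator is *componentwise* if its $j$th component depends on the data only through $N_{T,j}$. It may depend on $j$, $T$ and $L$ in any way. Posterior means under product priors, including the Gamma priors of [4], are of this type.

**Proposition 1.** *For $2\le d\le\infty$ and all $T,L>0$, every componentwise estimator satisfies*

$$
\sup_{\lambda\in\Theta_d}E_\lambda\|\hat\lambda-\lambda\|^2\ge\frac LT-\frac{28}{T^2}.
$$

**Proof.** Take $\mu=(m\zeta,m(1-\zeta),0,\ldots)$ with $\zeta\sim\mathrm{Beta}(4,4)$. The first two components have the same marginal law $\Pi$. By (7),

$$
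J(\Pi)\le E\Big[4-\frac{3\zeta}{1-\zeta}\Big]^2=16-24\cdot\frac43+9\cdot\frac{10}3=14 .
$$

Each of these components is estimated from its own count. By (6), each contributes at least $m/2-14$ to the average risk. ∎

### 3.3. A Bayesian lower bound

We combine the Dirichlet prior of [18, 19] with an independent random total mass.

**Proposition 2.** *For $1\le d\le\infty$ and all $m,\alpha>0$,*

$$
G_d(m)\le W_m(1/d+1/\alpha)+\alpha .
$$

**Proof.** Suppose first that $d<\infty$, and let $p^0=(1/d,\ldots,1/d)$. Take $\mu=MP$, where $M\sim\Pi$ and $P\sim\mathrm{Dirichlet}(\alpha p^0)$ are independent. The number $q=E\|P\|^2=(1+\alpha/d)/(1+\alpha)$ satisfies

$$
\alpha(q-1/d)=1-q,\qquad q\le1/d+1/\alpha .
$$

Given $X$, the variables $M$ and $P$ remain independent, with means $\tilde M=E(M|N)$ and $\tilde P=(X+\alpha p^0)/(N+\alpha)$. Also, $N$ is independent of $P$, and $X$ is multinomial given $(N,P)$. Therefore

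$$
q-E(\|\tilde P\|^2\,|\,N)=E(\|\tilde P-P\|^2\,|\,N)=\frac{N(1-q)+\alpha^2(q-1/d)}{(N+\alpha)^2}=\frac{1-q}{N+\alpha}.
$$

The Bayes risk is thus

$$
E\|MP\|^2-E\|\tilde M\tilde P\|^2=qE(M-\tilde M)^2+(1-q)E\frac{\tilde M^2}{N+\alpha}.
$$

Use (6) and the inequality $\tilde M^2/(N+\alpha)\ge2\tilde M-N-\alpha$. Since $E\tilde M=EN=EM$, the Bayes risk is at least

$$
EM-(1/d+1/\alpha)J(\Pi)-\alpha. \tag{11}
$$

Optimizing over $\Pi$ proves the assertion. For $d=\infty$, use these priors on the first $d'$ components, and let $d'\to\infty$ in (11) before optimizing. ∎

### 3.4. Construction of the estimators

For $M>0$, put

$$
p=\mu/M,\qquad q=\|p\|^2,\qquad \bar q=q-1/d,\qquad u=(m-M)/\sqrt m .
$$

Thus $q$ is the probability that two jumps of the process occur in the same component. Let $p^0$ be as above, with $p^0=0$ if $d=\infty$. Let $\hat p=X/N$, with $\hat p=0$ if $N=0$. We consider the estimators

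$$
\delta=(\hat M-\alpha)\hat p+\alpha p^0, \tag{12}
$$

where $\hat M$ is a function of $N$. Write $B=E_M\hat M-M$ and $V=E_M(\hat M-M)^2$.

**Lemma 3.** *Suppose that $m\ge1$, $m/4\le M\le m$, $0\le\hat M\le\max(m,N)$, $0\le\alpha\le\beta\sqrt m$ and $V\le\beta m(1+u)$. Then*

$$
\begin{aligned}
m-E_\mu\|\delta-\mu\|^2={}&\big[m-M+q(M-V)\big]+\big[2(1-q)\alpha-\bar q\alpha^2\big]\\
&+2\big[\bar q\alpha-(1-q)\big]B+O(1+u),
\end{aligned} \tag{13}
$$

*where the implied constant depends only on $\beta$.*

**Proof.** With $A=\hat M-\alpha$,

$$
\delta-\mu=(\hat M-M)p^0+(A-M)(p-p^0)+A(\hat p-p).
$$

The first two terms are orthogonal. Given $N\ge1$, the third is centred, and $E(\|\hat p-p\|^2|N)=(1-q)/N$. Hence, for $N\ge1$,

$$
E(\|\delta-\mu\|^2\,|\,N)=\frac{(\hat M-M)^2}d+\bar q(A-M)^2+(1-q)(2A-N)+(1-q)\frac{(A-N)^2}N. \tag{14}
$$

The sum of the first three terms, taken over all values of $N$, has expectation

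$$
qV-2\bar q\alpha B+\bar q\alpha^2+(1-q)(M+2B-2\alpha).
$$

This gives the main part of (13). On $\{N<m/8\}$, including $N=0$, that sum and the conditional risk are $O(m^2)$, and this event has exponentially small probability. On its complement, the expectation of the last term of (14) is at most $24(V+M+\alpha^2)/m=O(1+u)$. ∎

The choice $\alpha=(1-q)/\bar q$ maximizes the second bracket in (13), and it also cancels the bias term. We next show that a rough value of $q$ is enough. For the moment, $\hat q\in[1/d,1]$ is a given number.

**Assumption A.** $m/4\le M\le m$, and $|\hat q-q|\le\epsilon_m(q+m^{-1/2})$, where $\epsilon_m\to0$ is a given sequence.

**Lemma 4.** *Let $m\to\infty$ along a sequence with $c_m=\sqrt m/d\to c\in[0,\infty]$, and let $0<\eta<1/2$. There are estimators $\delta_{\hat q}$, indexed by $\hat q\in[1/d,1]$, with the following properties. Their risks are $O(m^2)$, uniformly in $\hat q$ and in $\mu$ with $M\le m$. Uniformly over the pairs $(\mu,\hat q)$ satisfying **Assumption A**,*

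$$
m-E_\mu\|\delta_{\hat q}-\mu\|^2\ge(1-\eta-o(1))\sqrt m\,K(c_m). \tag{15}
$$

**Proof.** All the estimators will have the form (12), with $0\le\hat M\le\max(m,N)$ and $\alpha=O(\sqrt m)$. This gives the bound $O(m^2)$.

Put $t=\hat q/(1-\eta)\le2$. Suppose that $\hat q\sqrt m$ is bounded away from zero and that $\hat M=\hat M_t$. By (8),

$$
V\le m\Big(1+\frac u{t\sqrt m}\Big),\qquad |B|\le\sqrt V\le\sqrt m\Big(1+\frac u{t\sqrt m}\Big), \tag{16}
$$

so Lemma 3 applies. Assumption A gives $q/t\to1-\eta$. Multiply (8) by $q/t$, and use $W_m(t)\ge W_m(q)$. For large $m$ we obtain

$$
m-M+q(M-V)\ge(1-\eta-o(1))W_m(q)+\tfrac12\eta u\sqrt m. \tag{17}
$$

The last term absorbs every error of size $o(u\sqrt m)$.

*Case $c=\infty$.* Take $\hat M=\hat M_t$ and $\alpha=0$. Here $t\sqrt m\ge c_m\to\infty$. By (13), (16) and (17), the left side of (15) is at least

$$
(1-\eta-o(1))W_m(1/d)-O(\sqrt m).
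$$

By Lemmas 1(ii) and 2(iii), $W_m(1/d)/\sqrt m\sim K(c_m)\to\infty$. This proves (15).

*Case $c<\infty$.* Put $s=\bar q\sqrt m$, $\hat s=(\hat q-1/d)\sqrt m$ and $s_0=1/K(c)$. Assumption A gives $|\hat s-s|\le\epsilon_m(s+c_m+1)$.

If $\hat s<s_0$, take $\hat M=N$ and $\alpha=\sqrt m/s_0$. Then $V=M$, $B=0$, $s\le s_0+o(1)$ and $q\to0$. By (13), the left side of (15) equals

$$
u\sqrt m+\sqrt m\Big(\frac{2(1-q)}{s_0}-\frac s{s_0^2}\Big)+O(1+u)\ge\sqrt m\,(K(c)-o(1)).
$$

If $\hat s\ge s_0$, take $\hat M=\hat M_t$ and $\alpha=(1-\hat q)\sqrt m/\hat s$. Then $s/\hat s\to1$, and $\bar q\alpha-(1-q)\to0$. By (16), the bias term in (13) is $o(\sqrt m(1+u))$. Since $q/s=(1+c_m/s)/\sqrt m\to0$,

$$
2(1-q)\alpha-\bar q\alpha^2=\frac{(1-q)^2-[\bar q\alpha-(1-q)]^2}{\bar q}=\sqrt m\Big(\frac1s+o(1)\Big).
$$

By (17), the left side of (15) is at least

$$
(1-\eta-o(1))\big[W_m(q)+\sqrt m/s\big]-o(\sqrt m).
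$$

It remains to check that $W_m(q)/\sqrt m+1/s\ge K(c)-o(1)$ uniformly. It suffices to consider subsequences on which $s$ converges in $[s_0,\infty]$. For a finite limit, use $q\sqrt m=c_m+s$, Lemma 2(ii) and (4). For an infinite limit, $W_m(q)/\sqrt m\to\infty$ by Lemma 2(iii). ∎

### 3.5. The second-order minimax risk

**Theorem 1.** *As $m=LT\to\infty$,*

$$
\sup_{1\le d\le\infty}\left|\frac{G_d(m)}{\sqrt m\,K(\sqrt m/d)}-1\right|\longrightarrow0 .
$$

*In particular, for fixed $L$ and $T\to\infty$,*

$$
\frac LT-R_d(T)\sim
\begin{cases}
a_1(4L^2/d)^{1/3}\,T^{-4/3}, & \text{if } d/\sqrt T\to0,\\[2pt]
\kappa\sqrt L\;T^{-3/2}, & \text{if } d/\sqrt T\to\infty\text{ or }d=\infty .
\end{cases}
$$

**Proof.** It suffices to consider sequences along which $c_m=\sqrt m/d\to c\in[0,\infty]$.

We first bound the gain from above. If $c<\infty$, take $\alpha=\sqrt m/s$ in Proposition 2. Lemma 2(ii) gives $\limsup G_d(m)/\sqrt m\le K_0(c+s)+1/s$ for every $s>0$, and (4) applies. If $c=\infty$, take $\alpha=\sqrt m$, and use Lemmas 1(ii) and 2(iii). In both cases, $G_d(m)\le(1+o(1))\sqrt mK(c_m)$.

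For the converse, we estimate $q$ from a short initial period. Put

$$
n_0=\lceil m^{3/8}\rceil,\qquad k=\lceil m^{1/16}\rceil,\qquad \tau=2kn_0/m ,
$$

so that $\tau m=o(\sqrt m)$. The number of jumps in $[0,\tau T]$ is Poisson with mean $2kn_0M/m$. Given this number, their component labels are independent with law $p$.

Let $D$ be the event that at least $kn_0$ jumps occur in this period. On $D$, divide the first $kn_0$ labels into $k$ groups of size $n_0$. In each group, compute the proportion of pairs with equal labels. This U-statistic has mean $q$. Since $\sum_jp_j^3\le q^{3/2}$, its variance is at most

$$
\frac{4q^{3/2}}{n_0}+\frac{4q}{n_0^2}\le8m^{-1/8}(q+m^{-1/2})^2 .
$$

Set $\epsilon_m=6m^{-1/16}$. By Chebyshev's inequality, each proportion is within $\epsilon_m(q+m^{-1/2})$ of $q$ with probability at least $3/4$. Following the median-of-means device [14], let $\hat q$ be a median of the $k$ proportions, projected onto $[1/d,1]$. It takes finitely many values, and Hoeffding's inequality gives

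$$
P\big(|\hat q-q|>\epsilon_m(q+m^{-1/2})\,\big|\,D\big)\le e^{-k/8}.
$$

The counts $X'$ on $(\tau T,T]$ are independent of the initial period. They follow the same model, with $\mu'=(1-\tau)\mu$, $m'=(1-\tau)m$ and the same $q$. Estimate $\mu'$ by $X'$ on $D^c$. On $D$, use $\delta_{\hat q}(X')$, with Lemma 4 applied to $m'$.

By Poisson tail bounds, $P(D)$ is exponentially small in $kn_0$ if $M<m/4$, and so is $P(D^c)$ if $M>3m/4$. Hence, outside an event of probability $o(m^{-2})$, uniformly in $\mu$, one of the following holds:

- $D^c$ occurs and $M\le3m/4$, so the conditional risk is at most $3m'/4$.
- $D$ occurs and Assumption A holds for $(\mu',\hat q)$, so (15) applies.

We have $\sqrt mK(c_m)=O(m^{2/3})$. Also, $K(\sqrt{m'}/d)\ge\sqrt{1-\tau}\,K(c_m)$ by concavity. On the exceptional event, the conditional risk is $O(m^2)$. The risk for $\mu'$ is therefore at most

$$
m'-(1-\eta-o(1))\sqrt m\,K(c_m).
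$$

Divide the estimator by $1-\tau$. Since $m'/(1-\tau)^2=m+o(\sqrt m)$ and $K\ge\kappa>0$, we obtain $G_d(m)\ge(1-\eta-o(1))\sqrt mK(c_m)$. Let $\eta\downarrow0$. The two special cases follow from Lemma 1(ii) and the continuity of $K$ at $0$. ∎

**Remark 1.** The conditional expectation of $(N_{T+h,j})_j$ given $X$ is $X+h\lambda$. Every predictor can be written as $X+h\hat\lambda$. The minimax error in approximating this conditional expectation, which is the prediction criterion of [4], is therefore $h^2R_d(T)$. Theorem 1 and Proposition 1 thus apply to prediction.

**Remark 2.** Suppose that $d=\infty$ and that $\sum_j\lambda_j=L$ is known. Taking $M=m$ and $\alpha=\sqrt m$ in (11) bounds the gain for $\mu$ by $2\sqrt m$. By (13), the choice $\hat M=m$, $\alpha=\sqrt m-1$ gains $2\sqrt m+O(1)$. This agrees with the multinomial solution of [18, 19]. Since $\kappa<2$, the set $\Theta_\infty$ is strictly harder at second order than the face on which the classical risk is largest.

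### 3.6. Shrinkage by a function of the total count

The estimator of Theorem 1 uses the observed frequency of coincidences between labels. Estimators of Clevenson–Zidek form, $g(N)X$, do not. The next result shows that they cannot be second-order minimax.

**Proposition 3.** *Let $d=\infty$, and let $G^*(m)$ be the supremum of the gains of the estimators $g(N)X$ of $\mu$. Then $\limsup_{m\to\infty}G^*(m)/\sqrt m<\kappa$.*

**Proof.** Suppose that, along a sequence $m\to\infty$, such estimators gain at least $(\kappa-o(1))\sqrt m$. Put $A=Ng(N)$ and $e_m=(m-A)/\sqrt m$. For $M=m-u\sqrt m$, write

$$
b_m(u)=E_M(e_m-u),\qquad v_m(u)=E_M(e_m-u)^2 .
$$

By (14), the risk is at least $qE_M(A-M)^2+(1-q)E_M(2A-N)$. The value $N=0$ causes no exception, since the loss is then $qM^2$. Every $q\in(0,1]$ is possible. Taking $q=s/\sqrt m$, we get, for fixed $u\ge0$ and $s>0$,

$$
u+2(1-s/\sqrt m)\,b_m(u)+s(1-v_m(u))\ge\kappa-o(1).
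$$

Since $|b_m|\le\sqrt{v_m}$, the sequence $v_m(u)$ is bounded for each $u$.

Regard $e_m$ as a step function of $y$, through $N=\lfloor m-y\sqrt m\rfloor$. By (10), it is bounded in $L^2$ on every compact interval. A subsequence converges weakly on all such intervals to a function $e_\infty$. Put

$$
b(u)=E[e_\infty(u+Z)-u],\qquad v(u)=E[e_\infty(u+Z)-u]^2 .
$$

Weak lower semicontinuity gives $v(u)\le\liminf v_m(u)$. Also $b_m(u)\to b(u)$, because the Cauchy–Schwarz inequality controls the tails uniformly. Therefore

$$
u+2b(u)+s(1-v(u))\ge\kappa,\qquad u\ge0,\ s>0. \tag{18}
$$

Letting $s\to\infty$ shows that $v\le1$ everywhere, and hence $|b|\le1$.

Let $F$ attain $\kappa$, and take $s=I(F)^{-1/2}$. By (2), the integral of the left side of (18) with respect to $F$ is

$$
\kappa-sE\big[e_\infty(Y)-E(U|Y)-1/s\big]^2 .
$$

Thus $e_\infty(Y)=E(U|Y)+1/s$ almost surely, and equality holds in (18) for $F$-almost every $u$. As $v\le1$ and $|b|\le1$, this equality forces $U\le\kappa+2$ almost surely. Since $Y$ has a positive density, $e_\infty$ is then essentially bounded. Hence $v(u)\to\infty$ as $u\to\infty$, which contradicts $v\le1$. ∎

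## 4. Second-order estimation of the $H$ valued Gaussian mean

Let $X_1,\ldots,X_n$ be independent $\mathcal N(\theta,C)$ variables in an infinite-dimensional separable Hilbert space $H$. Assume that $C$ is known, with summable eigenvalues $\nu_j>0$. Coordinates refer to its eigenvectors. With $\mathbb B_p$ the open unit ball of $\mathbb R^p$, define

$$
\Lambda_p=\inf\Big\{4\sum_{j\le p}\nu_j^2\int(\partial_j\phi)^2:\ \phi\in C_c^\infty(\mathbb B_p),\ \int\phi^2=1\Big\},\qquad \Lambda=\sup_p\Lambda_p .
$$

Here the method of [1, 2, 13] extends to infinite dimension with no change of exponent.

**Theorem 2.** *We have $(\operatorname{tr}C)^2\le\Lambda\le\pi^2(\operatorname{tr}C)^2$. For fixed $r>0$, as $n\to\infty$,*

$$
\inf_{\hat\theta}\sup_{\|\theta\|\le r}E_\theta\|\hat\theta-\theta\|^2=\frac{\operatorname{tr}C}n-\frac{\Lambda+o(1)}{r^2n^2}.
$$

*The Bayes estimator under the conjugate prior $\mathcal N(0,r^2C/\operatorname{tr}C)$ has gain asymptotic to $(\operatorname{tr}C)^2/(r^2n^2)$.*

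**Proof.** Let $G_n$ be the largest gain, and let $\bar X$ be the sample mean. Fix $p$ and $r'>r$. Let $\phi>0$ be the principal Dirichlet eigenfunction of $-4\sum_{j\le p}\nu_j^2\partial_j^2$ on $r'\mathbb B_p$. Its eigenvalue is $\Lambda_p/r'^2$. Choose a smooth, compactly supported field $g$ equal to $2\nabla\log\phi$ near the closure of $r\mathbb B_p$.

For $j\le p$, add $\nu_jg_j(\bar X_1,\ldots,\bar X_p)/n$ to the $j$th coordinate of $\bar X$. By Gaussian integration by parts, the risk decreases by

$$
-n^{-2}E_\theta\sum_{j\le p}\nu_j^2(2\partial_jg_j+g_j^2)=n^{-2}\big(\Lambda_p/r'^2+o(1)\big),
$$

uniformly on $\|\theta\|\le r$. Hence $\liminf n^2G_n\ge\Lambda/r^2$.

For the converse, let $0<\eta<1$ and $t_p=\sum_{j>p}\nu_j$. Give $(\theta_1,\ldots,\theta_p)$ a density $\phi^2$, with $\phi\in C_c^\infty(r\sqrt{1-\eta}\,\mathbb B_p)$. Independently, for $j>p$, give $\theta_j$ the density $w_j^{-1}\cos^2(\pi x/(2w_j))$ on $[-w_j,w_j]$, where $w_j^2=\eta r^2\nu_j/t_p$. This density has Fisher information $\pi^2/w_j^2$. The resulting prior is supported on the ball of radius $r$.

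Let $\ell_j$ be the score of the prior in coordinate $j$. Integration by parts gives $E(\theta_j-\bar X_j|\bar X)=(\nu_j/n)E(\ell_j|\bar X)$. The Bayes risk is therefore at least $\operatorname{tr}C/n-n^{-2}\sum_j\nu_j^2E\ell_j^2$. Optimizing over $\phi$,

$$
r^2n^2G_n\le\frac{\Lambda_p}{1-\eta}+\frac{\pi^2t_p^2}\eta .
$$

Let $p\to\infty$ and then $\eta\downarrow0$, to get $r^2n^2G_n\le\Lambda$. The same construction with $p=0$ and $\eta=1$ gives $r^2n^2G_n\le\pi^2(\operatorname{tr}C)^2$. This proves the expansion and the upper bound on $\Lambda$.

Finally, put $\sigma^2=\operatorname{tr}C/n$. The conjugate estimator is $r^2\bar X/(r^2+\sigma^2)$, with maximum risk $\sigma^2-\sigma^4/(r^2+\sigma^2)$. This gives the last assertion, and hence $\Lambda\ge(\operatorname{tr}C)^2$. ∎

## 5. Minimax estimation of the covariance operator

Let $X_1,\ldots,X_n$ be independent $\mathcal N(0,C)$ variables, with $C=\sum_j\nu_j\,v_j\otimes v_j$. The infinite orthonormal system $(v_j)$ is known, and the summable sequence $\nu_j\ge0$ is unknown. Let $\|\cdot\|_{\mathcal S}$ be the Hilbert–Schmidt norm, and put $S_j=\sum_i\langle X_i,v_j\rangle^2$.

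The classical estimator has eigenvalues $S_j/n$ and risk $2\|C\|_{\mathcal S}^2/n$. The Bayes estimators of [4] have eigenvalues $(\beta_j+S_j)/(n+2g_j-2)$, with $\beta_j>0$ and $g_j>2$. Their boundary case $\beta_j=0$, $g_j=2$ is exactly minimax.

**Theorem 3.** *In this model, for every $n\ge1$ and $r>0$,*

$$
\inf_{\hat C}\sup_{\|C\|_{\mathcal S}\le r}E\|\hat C-C\|_{\mathcal S}^2=\frac{2r^2}{n+2}.
$$

*The infimum is attained by $\sum_jS_j\,v_j\otimes v_j/(n+2)$. The largest gain is therefore $4r^2/(n(n+2))$.*

**Proof.** Since $S_j\sim\nu_j\chi_n^2$, the stated estimator has risk $2\|C\|_{\mathcal S}^2/(n+2)$.

For the lower bound we use Pinsker's concentration argument [15]. Fix $g>2$ and $0<r_0<r$. Let $\zeta_1,\zeta_2,\ldots$ be independent inverse Gamma variables with shape $g$ and $E\zeta_j^2=r_0^2$. Put $\nu_j=\zeta_j/\sqrt d$ for $j\le d$, and $\nu_j=0$ otherwise.

For $j\le d$, the posterior law of $\nu_j$ is inverse Gamma with shape $g+n/2$. Its variance is its second moment divided by $g+n/2-1$. The Bayes risk is thus $r_0^2/(g+n/2-1)$.

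By projection, we may assume $\|\hat C\|_{\mathcal S}\le r$. Parameters outside the ball then contribute at most $4E[\|C\|_{\mathcal S}^2;\ \|C\|_{\mathcal S}>r]$ to the average risk. This tends to zero as $d\to\infty$, because $\|C\|_{\mathcal S}^2\to r_0^2$ in $L^1$. The minimax risk is therefore at least $r_0^2/(g+n/2-1)$. Let $g\downarrow2$ and $r_0\uparrow r$. ∎

## 6. Final comments

The three models of [4] behave alike at first order, but not at second order. On the balls considered here, a conjugate estimator of the Gaussian mean asymptotically obtains at least the fraction $\pi^{-2}$ of the largest gain. A limit of conjugate estimators of the covariance operator obtains all of it. For infinitely many Poisson intensities, the fraction obtained by any componentwise estimator is $O((LT)^{-1/2})$.

These results concern maximum risk over a set of known radius. They do not assert an improvement at every parameter value. Also, the estimator $\hat M_t$ comes from the minimax theorem, and we have no closed form for it or for $\kappa$. It would be of interest to describe the laws $F$ that attain $\kappa$, and to find an explicit hierarchical prior whose posterior mean attains (1).
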